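# Limits of inference for predictive asymmetry: a minimax approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic causal discovery orients a pair $(X,Y)$ by the sign of $\theta=H(X)-H(Y)$. We determine how accurately $\theta$, and its sign, can be learned from $n$ pairs. We assume that both marginal densities are supported on $[0,1]$, bounded away from zero and infinity, and Hölder of known order $0<s\le1/4$. If $Y$ is an unknown increasing function of $X$, the minimax rate is the larger of $n^{-1/2}$ and $n^{-4s(1+s)/(1+4s)}$. Root-$n$ estimation is then possible exactly when $s\ge(\sqrt3-1)/4\approx0.183$, whereas a single entropy requires $s\ge1/4$. More generally, we find the rate when the copula is supported within a known distance $\sigma$ of the diagonal. It has three nonparametric regimes, and the bounds match up to constants uniformly in $\sigma$. The main lower bound hides a fine perturbation of the mechanism behind coarser ones. The upper bound corrects a data-splitting estimator using close pairs and triples of observations.

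## 1. Introduction

When only observational data on two variables are available, a choice of causal direction must rest on some asymmetry of their joint law. Purkayastha and Song (2022) use the asymmetry of conditional entropies. The direction selected by their directed mutual information is the sign of
$$\theta=H(X)-H(Y).$$
They single out deterministic relations as the simplest case. There $\theta$ is also the score of information-geometric causal inference (IGCI; Daniušis et al., 2010; Janzing et al., 2012).

Purkayastha and Song (2022) state root-$n$ limit theorems for a data-splitting estimator, without quantifying the smoothness required. A sequel states such theorems for $\theta$ under the model $Y=g(X)$ (Purkayastha and Song, 2023). In this paper we ask how far guarantees of this kind can be extended, by any method, uniformly over a smoothness class.

For a single integral functional of an $s$-Hölder density, the answer is classical. The rate is $n^{-1/2}$ for $s\ge1/4$ and $n^{-4s/(1+4s)}$ otherwise (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Later work on entropy treats densities that approach zero (Berrett et al., 2019; Han et al., 2020). To our knowledge, estimating the two entropies separately gave the best rate previously available for $\theta$. The classical lower bound, however, does not cover exact pairs $(X_i,g(X_i))$, which reveal slopes of $g$ without error.

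We show that such pairs improve the exponent by exactly the factor $1+s$, until the parametric rate is reached. We also find the noise levels at which this gain begins to shrink and at which it disappears. The slope estimator of IGCI does not achieve the gain.

Section 2 defines the model and the rate. Section 3 gives the estimator and its large-sample properties. Section 4 gives the matching lower bound, and Section 5 discusses scope. All proofs are in the Appendix.

## 2. Predictive asymmetry near a deterministic relation

***The entropy contrast.*** Let $f_X,f_Y$ be the marginal densities, $F_X,F_Y$ the distribution functions, and $H(X)=-E\log f_X(X)$. Suppose the mutual information $MI$ is finite. The entropy ratio $ER$ and the asymmetry coefficient $\Delta$ of Purkayastha and Song (2022) then satisfy
$$ER(X|Y)=\frac{e^{\theta}}{1+e^{\theta}},\qquad \Delta=MI\cdot\tanh(\theta/2).$$
So $\Delta$ and $\theta$ have the same sign whenever $0<MI<\infty$. If $Y=g(X)$ for an increasing diffeomorphism $g$, then $MI$ is infinite, but $\theta$ remains meaningful:
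$$\theta=-\int f_X\log g'. \tag{1}$$

***The model.*** Fix $M>1$ and $0<s\le1/4$. Let $\mathcal F$ be the set of densities on $[0,1]$ with
$$M^{-1}\le f\le M,\qquad |f(x)-f(x')|\le M|x-x'|^s .$$
Put $U=F_X(X)$ and $V=F_Y(Y)$. For $0\le\sigma\le1$, let $\mathcal P(s,\sigma)$ consist of all laws of $(X,Y)$ such that
$$f_X,f_Y\in\mathcal F,\qquad |U-V|\le\sigma\quad\text{almost surely}.$$
The model treats $X$ and $Y$ symmetrically. For $\sigma=0$ it says that $Y=g(X)$ with the unknown mechanism $g=F_Y^{-1}\circ F_X$. For $\sigma=1$ the copula is unrestricted.

We observe $n$ independent pairs, and $\sigma$ may depend on $n$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $s$ and $M$. So does the meaning of "large $n$".

***The rate.*** Define
$$h_{\min}=n^{-\frac{2(1+s)}{1+4s}},\qquad h_\sigma=(\sigma/n)^{\frac{2}{3+4s}},\qquad h_{\max}=n^{-\frac{2}{1+4s}},$$
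$$h=\max\{h_{\min},\min(h_\sigma,h_{\max})\},\qquad r_n(s,\sigma)=\max(n^{-1/2},h^{2s}). \tag{2}$$
Note that $h\le1/n$. The three regimes are as follows.

| Noise level | $h^{2s}$ |
|---|---|
| $\sigma\le n^{-(2+3s+4s^2)/(1+4s)}$ | $n^{-4s(1+s)/(1+4s)}$ |
| between the two thresholds | $(\sigma/n)^{4s/(3+4s)}$ |
| $\sigma\ge n^{-2/(1+4s)}$ | $n^{-4s/(1+4s)}$ |

The last line is the classical rate. The first equals $n^{-1/2}$ when $8s^2+4s=1$, that is, at
$$s_*=(\sqrt3-1)/4 .$$

## 3. Estimation and inference for $\theta$

Split the sample into $\mathcal D_1$ and $\mathcal D_2$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. If a density $\hat f_X$ is fitted on $\mathcal D_1$, the average of $-\log\hat f_X$ over $\mathcal D_2$ has conditional bias $\mathrm{KL}(f_X\|\hat f_X)$ for $H(X)$. We estimate this bias by quadratic and cubic U-statistics, following Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996). The additional step is to fit the two densities jointly, so that the sampling errors of the two corrections nearly cancel.

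***Coupled density estimators.*** Let $J=\lceil(n/\log n)^{1/(1+2s)}\rceil$, and let $\tilde f_X,\tilde f_Y$ be the histograms of $\mathcal D_1$ with $J$ equal bins. Choose $(\hat f_X,\hat f_Y)\in\mathcal F^2$ to minimize
$$\|\hat f_X-\tilde f_X\|_\infty+\|\hat f_Y-\tilde f_Y\|_\infty,$$
subject to the following constraint on their distribution functions:
$$|\hat F_X(X_i)-\hat F_Y(Y_i)|\le\sigma\qquad\text{for all }i\in\mathcal D_1. \tag{3}$$
The true pair is feasible and $\mathcal F$ is compact in the supremum norm, so a measurable minimizer exists.

***The corrected estimator.*** For $j\in\mathcal D_2$, put $A_j=\hat F_X(X_j)$ and $B_j=\hat F_Y(Y_j)$. For $m=2,3$, let $T_{m,t}(A)$ be the U-statistic of the $A_j$ with kernel
$$k_{m,t}(a_1,\dots,a_m)=t^{-m}\Big(t-\max_i a_i+\min_i a_i\Big)_+ .$$
With $h$ from (2) and $\delta=(h/n)^{1/2}$, set
$$\hat H(A)=-\tfrac12\{T_{2,h}(A)-1\}+\tfrac16\{T_{3,\delta}(A)-3T_{2,\delta}(A)+2\},$$
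and define $\hat H(B)$ in the same way. Write
$$\hat L=\log\hat f_Y(Y)-\log\hat f_X(X),\qquad L=\log f_Y(Y)-\log f_X(X),$$
so that $EL=\theta$. Our estimator is
$$\hat\theta=\frac1{n_2}\sum_{j\in\mathcal D_2}\hat L_j+\hat H(A)-\hat H(B).$$
Its first term is the data-splitting estimator of Purkayastha and Song (2022), applied to the coupled densities.

**Theorem 1.** *Let $0<s\le1/4$. For all large $n$ and all $\sigma\in[0,1]$,*
$$\sup_{P\in\mathcal P(s,\sigma)}E_P(\hat\theta-\theta)^2\le C\,r_n(s,\sigma)^2 .$$

***Asymptotic normality.*** Exchange the two halves to obtain a second estimate. Let $\bar\theta$ be the average of the two estimates, weighted by the sizes of their evaluation halves. Let $\hat\nu^2$ be the sample variance of the $\hat L_j$ over $\mathcal D_2$.

**Theorem 2.** *Let $s_*<s\le1/4$ and $\sigma=o(n^{-(3-4s)/(8s)})$. Then*
$$\sup_{P\in\mathcal P(s,\sigma)}E_P\Big(\bar\theta-\frac1n\sum_{j=1}^nL_j\Big)^2=o(1/n).$$
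*Moreover, $\sqrt n(\bar\theta-\theta)/\hat\nu\to N(0,1)$ in distribution along every sequence of laws in $\mathcal P(s,\sigma)$ with $\operatorname{Var}(L)$ bounded away from zero.*

**Remark 1.** When $\sigma=0$, we have $L=-\log g'(X)$. For $s>s_*$, the estimator $\bar\theta$ is therefore asymptotically equivalent to the sample mean that one would use if $g$ were known.

## 4. Lower bounds

***A bound for every procedure.*** The rate in Theorem 1 cannot be improved, even if only the direction is wanted.

**Theorem 3.** *Let $0<s\le1/4$. There is $c>0$ such that, for all large $n$, all $\sigma\in[0,1]$ and every decision rule $\hat S$ with values in $\{-1,1\}$,*
$$\sup\big\{P(\hat S\ne\operatorname{sign}\theta):\ P\in\mathcal P(s,\sigma),\ |\theta|\ge c\,r_n(s,\sigma)\big\}\ge\tfrac13 .$$
*If $\sigma>0$, the supremum may be restricted to laws with a bounded joint density and $0<MI<\infty$. For these laws, $\operatorname{sign}\theta=\operatorname{sign}\Delta$.*

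Applying Theorem 3 to the sign of an arbitrary estimator, and using Theorem 1, gives the minimax rate.

**Corollary 1.** *Let $0<s\le1/4$. For large $n$, uniformly in $\sigma\in[0,1]$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P(s,\sigma)}\{E_P(\tilde\theta-\theta)^2\}^{1/2}\asymp r_n(s,\sigma).$$
*For $s<1/4$, this is $O(n^{-1/2})$ if and only if $s\ge s_*$ and $\sigma=O(n^{-(3-4s)/(8s)})$.*

***The least favorable mechanisms.*** The idea for $\sigma=0$ is as follows. We give $f_X$ and $g'$ oscillations of width $h$ and height $h^s$, with signs that either agree or disagree. Switching between the two changes $\theta$ by about $h^{2s}$. Evidence about the agreement comes mainly from the roughly $n^2h$ pairs of observations within distance $h$.

We then add random oscillations to $g'$ at every scale between $h$ and $1/n$. The other observations cannot resolve them, so they act as noise of size $n^{-s}$ in the slope of a close pair. The total information is of order
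$$n^2h\cdot h^{2s}\cdot(h^s/n^{-s})^2,$$
which equals one at $h=h_{\min}$.

Priors that perturb two functions with shared signs appear in Robins et al. (2009). Aronow and Lopatto (2026) and Dobriban et al. (2026) combine a coarse interpolation scale with much closer pairs to estimate a regression variance, and the former also use interpolation in their lower bound. Those papers concern noisy responses and different functionals. For $\sigma=0$ our responses are exact, and all the masking must come from the mechanism.

***The slope estimator.*** With the pairs ordered by $X$, Daniušis et al. (2010) estimate $\theta$ by
$$\hat\theta_{\rm sl}=-\frac1{n-1}\sum_{i=1}^{n-1}\log\frac{Y_{(i+1)}-Y_{(i)}}{X_{(i+1)}-X_{(i)}} .$$
It misses the minimax rate by a power of $n$ for every $s<1/4$.

**Theorem 4.** *For $0<s\le1/4$ and large $n$, $\ \sup_{P\in\mathcal P(s,0)}E_P|\hat\theta_{\rm sl}-\theta|\ge c\,n^{-2s}$.*

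## 5. Discussion

A deterministic increasing relation lowers the smoothness needed for root-$n$ estimation of $\theta$ from $1/4$ to $(\sqrt3-1)/4$, and no method lowers it further. In particular, continuity and boundedness of the densities cannot support a uniform root-$n$ guarantee. The gain is sensitive to noise: it is gone once $\sigma$ reaches $n^{-2/(1+4s)}$.

Our lower bounds are worst-case statements and do not by themselves contradict a limit theorem at a fixed law. They concern the sign of $\theta$, whose causal interpretation needs a separate postulate. We do not determine the rate for the magnitude of $\Delta$, which also involves the regularity of the copula. Our estimator uses $s$, $M$ and $\sigma$, and we have not studied its computation or its finite-sample performance.

## Appendix

### A.1 Proof of Theorems 1 and 2

Write $E_1$ and $\operatorname{Var}_1$ for moments conditional on $\mathcal D_1$. Put
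$$e=\|\hat f_X-f_X\|_\infty+\|\hat f_Y-f_Y\|_\infty,\qquad\epsilon=J^{-s}.$$
Since the true pair is feasible, $e$ is at most twice the sum of the two histogram errors. Each histogram has bias at most $M\epsilon$. By Bernstein's inequality and a union bound, its stochastic error is $O\{(J\log n/n)^{1/2}\}=O(\epsilon)$ outside an event of probability $n^{-2}$. As $e\le2M$ always and $\epsilon^8\gtrsim n^{-2}$,
$$Ee^k\lesssim\epsilon^k,\qquad 1\le k\le8. \tag{4}$$

Let $H(A)$ and $H(B)$ be the entropies, with $\mathcal D_1$ held fixed, of $A=\hat F_X(X)$ and $B=\hat F_Y(Y)$ for a new pair. A change of variables gives $H(A)=H(X)+E_1\log\hat f_X(X)$, and likewise for $B$. Hence
$$\theta=E_1\hat L+H(A)-H(B). \tag{5}$$

**Lemma 1.** *We have $E\{E_1\hat H(A)-H(A)\}^2\lesssim h^{4s}$, and likewise for $B$.*

*Proof.* The density of $A$ is $p=(f_X/\hat f_X)\circ\hat F_X^{-1}$. It lies between $M^{-2}$ and $M^2$ and is $s$-Hölder on $[0,1]$ with a bounded constant. Put $r=p-1$, so that $\int r=0$ and $\|r\|_\infty\le Me$. Taylor's formula gives
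$$H(A)=-\tfrac12\int r^2+\tfrac16\int r^3+O(e^4).$$

For a function $\phi$ on $[0,1]$, extended by zero, let $\phi_t(z)$ be its average over $[z,z+t]$. The kernel has the representation
$$k_{m,t}(a_1,\dots,a_m)=\int_{\mathbb R}\prod_{i=1}^m t^{-1}1\{z\le a_i\le z+t\}\,dz.$$
Therefore
$$E_1T_{m,t}(A)=\int_{\mathbb R}p_t^m=\int_0^{1-t}(1+r_t)^m+O(t).$$
Also $\int_0^1r^j=\int_0^{1-t}(r^j)_t+O(t)$ for $j=1,2,3$.

For $z\in[0,1-t]$, we have $|r-r_t(z)|\lesssim\min(t^s,e)$ on $[z,z+t]$. Expanding $r^2$ and $r^3$ around $r_t(z)$, the linear terms average to zero. Thus, on $[0,1-t]$,
$$|(r^2)_t-r_t^2|\lesssim t^{2s},\qquad |(r^3)_t-r_t^3|\lesssim e\,t^{2s}.$$
Using $(1+x)^3-3(1+x)^2+2=x^3-3x$ and $h\le\delta\le1/n$, we obtain
$$|E_1\hat H(A)-H(A)|\lesssim h^{2s}+e\,\delta^{2s}+e^4+n^{-1}.$$

It remains to compare exponents. First, $nh\ge n^{-(1-2s)/(1+4s)}\gtrsim J^{-1}$, which gives $\epsilon\delta^{2s}\lesssim h^{2s}$. Second, $(1+s)(1+2s)<1+4s$, which gives $\epsilon^4\lesssim h_{\min}^{2s}$. Finally, $n^{-1}\le h_{\min}^{2s}$. Now apply (4). ∎

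Write $A=\alpha(U)$ and $B=\beta(V)$, where $\alpha=\hat F_X\circ F_X^{-1}$ and $\beta=\hat F_Y\circ F_Y^{-1}$. The derivatives $\alpha',\beta'$ lie in $[M^{-2},M^2]$ and are $s$-Hölder with bounded constants. Let $\gamma=\alpha-\beta$.

**Lemma 2.** *We have $E\|\gamma'\|_2^2\lesssim n^{-2s}+(n\sigma)^2$.*

*Proof.* By (3), $|\gamma|\le(1+M^2)\sigma$ on the set $K=\{0,1\}\cup\{U_i:i\in\mathcal D_1\}$. Fix $u\in[0,1]$. Let $u_-$ be the largest point of $K$ not exceeding $\max(u-1/n,0)$. Let $u_+$ be the smallest point of $K$ not below $\min(u+1/n,1)$.

Then $u_+-u_-\ge1/n$. Since the $U_i$ are independent and uniform, $E(u_+-u_-)\lesssim1/n$. By the mean value theorem, $|\gamma'|\lesssim n\sigma$ somewhere in $[u_-,u_+]$. Hence
$$|\gamma'(u)|\lesssim n\sigma+(u_+-u_-)^s.$$
Square, apply Jensen's inequality, and integrate over $u$. ∎

**Lemma 3.** *We have*
$$E\operatorname{Var}_1\{\hat H(A)-\hat H(B)\}\lesssim\frac{n^{-2s}+\min(1,\sigma^2/h^2)}{n^2h}\lesssim h^{4s}.$$

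*Proof.* Let $(m,t)$ be one of $(2,h)$, $(2,\delta)$, $(3,\delta)$. The difference $T_{m,t}(A)-T_{m,t}(B)$ is a U-statistic of the pairs, with kernel
$$D=k_{m,t}(A_1,\dots,A_m)-k_{m,t}(B_1,\dots,B_m).$$

Suppose first that $\sigma\le h$. Let $U_-$ and $U_+$ be the minimum and maximum of $U_1,\dots,U_m$. The range of the $A_i$ is $\alpha(U_+)-\alpha(U_-)$. The range of the $B_i$ is $\beta(U_+)-\beta(U_-)+O(\sigma)$. Both kernels vanish unless $U_+-U_-\le Ct$, and $x\mapsto(t-x)_+$ is 1-Lipschitz. Thus
$$|D|\lesssim t^{1-m}v(U_1)\,1\{U_+-U_-\le Ct\},\qquad v(u)=\frac\sigma t+\frac1t\int_{[u-Ct,u+Ct]\cap[0,1]}|\gamma'| .$$
By Young's inequality, $\|v\|_2^2\lesssim\|\gamma'\|_2^2+\sigma^2/h^2$.

Let $D_j$ be the conditional expectation of $D$ given $\mathcal D_1$ and the first $j$ pairs. Integrating out each remaining pair contributes a factor $O(t)$, so
$$|D_j|\lesssim t^{1-j}v(U_1)\,1\Big\{\max_{i\le j}|U_i-U_1|\le Ct\Big\},\qquad E_1D_j^2\lesssim t^{1-j}\|v\|_2^2.$$
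The variance formula of Hoeffding (1948) bounds the variance of the U-statistic by $C\sum_{j=1}^m n^{-j}E_1D_j^2$. Since $h\le t\le1/n$ and $n^3\delta^2=n^2h$, this is $O\{\|v\|_2^2/(n^2h)\}$. Lemma 2 and $n\sigma\le\sigma/h$ give the first inequality of the lemma.

If $\sigma>h$, apply the same calculation to $T_{m,t}(A)$ and $T_{m,t}(B)$ separately, with $v=1$, using the $V_i$ for the latter. This gives $O\{1/(n^2h)\}$, as required.

The second inequality of the lemma follows from $h\ge h_{\min}$ and $h\ge\min(h_\sigma,h_{\max})$. ∎

*Proof of Theorems 1 and 2.* By (5),
$$\hat\theta-\frac1{n_2}\sum_{j\in\mathcal D_2}L_j=\frac1{n_2}\sum_{j\in\mathcal D_2}\{\hat L_j-L_j-E_1(\hat L-L)\}+\{\hat H(A)-\hat H(B)-H(A)+H(B)\}.$$
Since $|\hat L-L|\lesssim e$, the first term on the right has second moment $O(\epsilon^2/n)$. Lemmas 1 and 3 control the second term. Hence
$$E\Big(\hat\theta-\frac1{n_2}\sum_{j\in\mathcal D_2}L_j\Big)^2\lesssim h^{4s}+\epsilon^2/n. \tag{6}$$
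As $L$ is bounded and has mean $\theta$, Theorem 1 follows.

Under the assumptions of Theorem 2, $h^{4s}=o(1/n)$. Applying (6) to both halves gives the first claim. The central limit theorem for bounded triangular arrays applies to the $L_j$. Also $\hat\nu^2-\operatorname{Var}(L)\to0$ in probability, because $|\hat L-L|\lesssim e$. Slutsky's theorem gives the second claim. ∎

### A.2 Proof of Theorem 3

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and does not increase when the data are transformed. The total variation distance is at most $d_H$.

Throughout, all variables denoted by $\xi$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

**Lemma 4.** *Let $\xi$ be a finite vector of such variables, $\tau$ an independent fair sign, $v$ a fixed vector, and $Z$ a function of $\xi+\tau v$. Then $E\{E(\tau\mid Z)^2\}\le\pi^2|v|^2$.*

*Proof.* Let $q_\pm$ be the densities of $Z$ given $\tau=\pm1$, relative to a common measure. Then
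$$E\{E(\tau\mid Z)^2\}=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2.$$
The square root of the density of one coordinate of $\xi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. A shift by $2v_i$ therefore contributes at most $\pi^2v_i^2$ to $d_H^2$. Sum over the coordinates. ∎

The next lemma compares two mixtures, indexed by $\kappa=\pm1$, with the following structure.

- The interval $[0,1]$ contains disjoint *blocks* of length $\ell$. Each carries an independent latent variable whose law does not depend on $\kappa$.
- On a block, $f_X=1+\kappa ab$, where $0<a\le1/2$. The function $b$ is determined by the block's latent variable, satisfies $|b|\le1$, and integrates to zero over the block.
- For $x$ in a block, the law of $Y$ given $X=x$ depends only on $x$ and that block's latent variable.
- Outside the blocks, nothing depends on $\kappa$ or on the latent variables.

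In a *reference experiment*, draw $x_1,\dots,x_N$ independently and uniformly from one block, independently of its latent variable. Then draw their responses $y_1,\dots,y_N$. Let $I_N$ be the maximum of
$$E\Big[\Big\{E\Big(\prod_{i\in S}b(x_i)\,\Big|\,x,y\Big)\Big\}^2\Big]$$
over blocks and over subsets $S\subset\{1,\dots,N\}$ of odd size.

**Lemma 5.** *The two mixture laws $Q_\pm$ of the sample satisfy*
$$d_H^2(Q_+,Q_-)\le\frac{a^2}{\ell}\sum_{N\ge1}\frac{(8n\ell)^N}{N!}\,I_N .$$

*Proof.* The allocation of observations to blocks has the same law for all values of $\kappa$ and of the latent variables. Given the allocation, different blocks are independent. For a block with $N$ observations, the likelihood ratio with respect to the reference experiment is
$$\Lambda_\kappa=E\Big[\prod_{i=1}^N\{1+\kappa ab(x_i)\}\,\Big|\,x,y\Big]\ge2^{-N}.$$
When the product is expanded, only the $2^{N-1}$ odd subsets contribute to $\Lambda_+-\Lambda_-$. So $E(\Lambda_+-\Lambda_-)^2\le4^Na^2I_N$, and the block contributes at most $8^Na^2I_N$ to $d_H^2$.

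There are at most $1/\ell$ blocks. Each contains exactly $N$ observations with probability at most $(n\ell)^N/N!$. Sum over blocks and average over the allocation. ∎

We now give three constructions. They use a small constant $\lambda>0$, fixed at the end, and implicit constants do not depend on $\lambda$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $|\psi'|\le1$.

Two facts will be used repeatedly. First, suppose that $g$ fixes $0$ and $1$, and that $f_X-1$ and $g'-1$ have supremum norm and $s$-Hölder constant $O(\lambda)$. The same then holds for $(f_X/g')\circ g^{-1}-1$. So the law of $(X,g(X))$ lies in $\mathcal P(s,0)$ for small $\lambda$.

Second, define *blurring at width $\rho<1/2$* as replacing $Y$ by $Y+\rho\xi$, reflected back into $[0,1]$. The new density is the convolution of the even, 2-periodic extension of $f_Y$ with the density of $\rho\xi$. It therefore remains in $\mathcal F$. The variable $Y$ moves by at most $\rho$, and its distribution function changes by at most $M\rho$. Hence blurring maps $\mathcal P(s,0)$ into $\mathcal P(s,2M\rho)$ and changes $\theta$ by $O(\rho^s)$. The blurred law has a bounded joint density and $0<MI<\infty$.

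***Construction I: the parametric term.*** Take $g=x+\lambda\psi$ and $f_X=1+t\psi'$. By (1), $\theta$ is affine in $t$. By Jensen's inequality it is positive at $t=0$ and negative at $t=\lambda$, so it vanishes at some $t_0\in(0,\lambda)$.

The choices $t=t_0\pm\lambda n^{-1/2}$ give values of $\theta$ with opposite signs, each a fixed nonzero multiple of $n^{-1/2}$. Their sample laws satisfy $d_H^2\lesssim\lambda^2$.

***Construction II: the deterministic term.*** Divide $[0,1/2]$ into $n$ blocks of length $\ell=1/(2n)$. Let $\eta=2^{-j}\ell\in(h_{\min}/2,h_{\min}]$, with $j$ an integer, and let $a=\lambda\eta^s$. For large $n$ we have $\eta\le\ell/4$.

Divide the middle half of each block into *cells* $[z_c,z_c+\eta)$. With independent fair signs $\tau_c$, put
$$u_c(x)=a\eta\,\psi\Big(\frac{x-z_c}{\eta}\Big),\qquad u=\sum_c\tau_cu_c .$$
Fix a smooth $\chi$ with compact support in $(-1,1)$ that equals one on $[-1/2,1/2]$. Define
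$$G(x)=\lambda\sum_d d^{1+s}\sum_z\Big(\xi_{d,z,0}+\xi_{d,z,1}\frac{x-z}{d}\Big)\chi\Big(\frac{x-z}{d}\Big).$$
Here $d$ ranges over $\eta,2\eta,4\eta,\dots,\ell/4$, and $z$ ranges over the multiples of $d/8$ in the closed middle halves of the blocks. Each term is supported inside one block. On $[0,1/2]$, set
$$f_X=1+\kappa u',\qquad g(x)=x+u(x)+G(x).$$
On $[1/2,1]$, set $f_X(x)=g'(x)=1+t\psi'(2x-1)$, with a nonrandom $t\in[0,\lambda]$ chosen below. Let $Y=g(X)$.

*Membership in the model.* The supports at each scale have bounded overlap. So scale $d$ contributes to $G'$ a function with supremum norm $O(\lambda d^s)$ and Lipschitz constant $O(\lambda d^{s-1})$. Consequently $\|G'\|_\infty\lesssim\lambda\ell^s$, and
$$|G'(x)-G'(x')|\lesssim\lambda\sum_d\min(d^s,d^{s-1}|x-x'|)\lesssim\lambda|x-x'|^s.$$
The same bounds hold for $u'$. Every realization therefore lies in $\mathcal P(s,0)$.

*Separation.* The number $m_0=-E\int_0^{1/2}\log g'$ is nonnegative by Jensen's inequality, tends to zero, and does not depend on $\kappa$. The contribution of $[1/2,1]$ to (1) is continuous in $t$, zero at $t=0$ and negative at $t=\lambda$. For large $n$, choose $t$ to make it equal $-m_0$.

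Then $E\theta=-\kappa\mu$, where $\mu=E\int u'\log g'$. Averaging over each $\tau_c$ gives
$$\mu=\frac12\sum_cE\int u_c'\log\frac{1+G'+u_c'}{1+G'-u_c'}\ge\frac12\sum_c\int(u_c')^2\gtrsim a^2 .$$
The first inequality holds because the numerator and denominator both lie in $(0,2]$.

The $n$ blocks contribute independent terms of size $O(\ell^{1+s})$ to $\theta$. Hence $\operatorname{Var}\theta\lesssim n^{-1-2s}=o(h_{\min}^{4s})$. By Chebyshev's inequality, with prior probability tending to one,
$$-\kappa\theta\ge\mu/2\gtrsim\lambda^2h_{\min}^{2s}. \tag{7}$$

*Indistinguishability.* The setting of Lemma 5 holds with $b=u'/a$.

**Lemma 6.** *In Construction II, $I_N\lesssim(N+1)^3(\eta/\ell)^{1+2s}$.*

*Proof.* Fix distinct $x_1,\dots,x_N$ in a block. Let $d_1\le d_2$ be the two smallest entries of the list
$$|x_2-x_1|,\ \dots,\ |x_N-x_1|,\ \ell,\ \ell. \tag{8}$$
Put
$$W_1=\min(1,\eta/d_1)^2\,\min(1,\eta/d_2)^{2s},$$
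and define $W_i$ analogously for $x_i$. Suppose that $x_1$ lies in the cell $c$, and let $\tau_{-c}$ denote the other signs. We claim that
$$E\{E(\tau_c\mid x,y,\tau_{-c})^2\mid x\}\lesssim W_1. \tag{9}$$

If $d_2\le2^{10}\eta$, then $W_1\gtrsim1$ and (9) is trivial. Otherwise we find a vector $v$ with $|v|^2\lesssim W_1$ such that $G$, with coefficients $v$ in place of $\xi$, agrees with $u_c$ at every $x_i$. Since $G$ is linear in its coefficients, $y$ is then a function of $\xi+\tau_cv$, given $x$ and $\tau_{-c}$. Lemma 4 then gives (9). There are two cases.

*Case 1: $d_1\le d_2/64$.* Let $x_2$ be the nearest neighbor of $x_1$. Choose a scale $d\in(d_2/8,d_2/4]$ and a center $z$ within $d/8$ of $x_1$. The function $\chi\{(x-z)/d\}$ equals one at $x_1$ and $x_2$. Both it and $u_c$ vanish at the other observations.

The affine function that interpolates $u_c$ at $x_1,x_2$ has absolute slope at most $a\min(1,\eta/d_1)$. Its absolute value at $z$ is at most $a\eta+ad\min(1,\eta/d_1)$. Represent it using the two coefficients indexed by $(d,z)$, and set all other coefficients to zero. Since $d\ge\max(\eta,d_1)$,
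$$|v|\lesssim\frac{a}{\lambda d^s}\min(1,\eta/d_1)\lesssim W_1^{1/2}.$$

*Case 2: $d_1>d_2/64$.* Then $d_1>16\eta$. Choose $d\in(d_1/8,d_1/4]$ and $z$ within $d/8$ of $x_1$. Now the cutoff equals one at $x_1$, and both it and $u_c$ vanish at every other observation. A single coefficient, of size at most $(\eta/d)^{1+s}\lesssim W_1^{1/2}$, reproduces $u_c(x_1)$. This proves (9).

Now let $S$ have odd size. If some $x_i$ with $i\in S$ lies outside all cells, then $\prod_{i\in S}b(x_i)=0$. Otherwise some cell $c$ contains an odd number of these points. The product is then $\tau_c$ times a function of $(x,\tau_{-c})$ bounded by one. Conditional Jensen's inequality and (9) give
$$I_N\lesssim\sum_{i=1}^NEW_i.$$

Given $x_1$, the $N+1$ entries of (8) are independent. Each entry $R$ either equals $\ell$ or has density at most $2/\ell$ on $[0,\ell]$. Since $2s<1$,
$$E\min(1,\eta/R)^2\lesssim\eta/\ell,\qquad E\min(1,\eta/R)^{2s}\lesssim(\eta/\ell)^{2s}.$$
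Bound $W_1$ by the sum of the corresponding products over all ordered pairs of distinct positions in the list. This gives $EW_1\lesssim(N+1)^2(\eta/\ell)^{1+2s}$, and the lemma follows. ∎

Lemmas 5 and 6, with $n\ell=1/2$, now yield
$$d_H^2(Q_+,Q_-)\lesssim na^2(n\eta)^{1+2s}=\lambda^2n^{2+2s}\eta^{1+4s}\le\lambda^2 .$$

***Construction III: the noise term.*** Suppose that $h_{\min}\le h_\sigma\le h_{\max}$. This implies $\sigma\le h_\sigma\le1/n$. Put $\eta=1/\lceil1/h_\sigma\rceil$ and $a=\lambda\eta^s$, and divide $[0,1]$ into blocks of length $\ell=\eta$.

Each block carries a uniform phase $\varphi\in[0,2\pi)$ and an independent fair sign $\tau$. In the local coordinate $t\in[0,1]$ of the block, let $w(t)=\sin^2(\pi t)$ and set
$$f_X=1+\kappa a\tau\,w(t)\cos(4\pi t+\varphi),\qquad g(x)=x+\frac{a\eta\tau}{4\pi}\,w(t)\sin(4\pi t+\varphi).$$
Both $f_X-1$ and $g'-1$ integrate to zero on each block and vanish at its ends. They have supremum norm $O(a)$ and Lipschitz constant $O(a/\eta)$. Let $Y$ be $g(X)$ blurred at width $\lambda\sigma$. For small $\lambda$, the law of $(X,Y)$ lies in $\mathcal P(s,\sigma)$.

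*Separation.* Orthogonality of trigonometric functions gives, for all phases and signs,
$$\int(g'-1)^2=\frac{13}{64}a^2,\qquad\int(f_X-1)(g'-1)=\frac{3}{16}\kappa a^2 .$$
Expanding the logarithm in (1),
$$H(X)-H\{g(X)\}=\frac{13-24\kappa}{128}\,a^2+O(a^3).$$
The density of $g(X)$ is $1+O(a)$ and has Lipschitz constant $O(a/\eta)$. Since $\sigma\le2\eta$, blurring changes this density by $O(\lambda a)$. The derivative of $p\log p-p$ is $O(a)$ for $p=1+O(a)$, so the entropy changes by $O(\lambda a^2)$. For small $\lambda$, every realization therefore satisfies
$$-\kappa\theta\gtrsim\lambda^2h_\sigma^{2s}. \tag{10}$$

*Indistinguishability.* We may reveal the unreflected responses $y_i=g(x_i)+\lambda\sigma\xi_i$, since this can only increase $d_H$. A single response depends on the latent variables only through the sine of a uniform angle. The corresponding cosine has conditional mean zero given that sine. Hence $I_1=0$.

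For $N\ge2$, each odd product in the definition of $I_N$ is $\tau$ times a function of $(x,\varphi)$ bounded by one. Given $(x,\varphi)$, the vector $y$ is a function of $\xi+\tau v$ with $|v_i|\le\eta^{1+s}/\sigma$. Lemma 4 gives $I_N\lesssim N\eta^{2+2s}/\sigma^2$. By Lemma 5 and $n\eta\le1$,
$$d_H^2(Q_+,Q_-)\lesssim\frac{a^2}{\eta}(n\eta)^2\frac{\eta^{2+2s}}{\sigma^2}=\lambda^2\frac{n^2\eta^{3+4s}}{\sigma^2}\le\lambda^2 .$$

*Proof of Theorem 3.* Fix $\lambda$ so small that all the requirements above hold and $d_H\le1/10$ in each construction. Any rule then misidentifies which of the two hypotheses holds with average probability at least $9/20$.

By Construction I, (7) and (10), the hypothesis determines the sign of $\theta$, and $|\theta|$ has the stated lower bound, outside a prior event of probability $o(1)$. Thus, for large $n$, some law with that separation makes the rule err with probability at least $1/3$.

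The classes $\mathcal P(s,\sigma)$ increase with $\sigma$. Constructions I and II therefore give separations of order $n^{-1/2}$ and $h_{\min}^{2s}$ for every $\sigma$. Construction III gives $h_\sigma^{2s}$ when $h_{\min}\le h_\sigma\le h_{\max}$. Applied at the noise level $h_{\max}$, where $h_\sigma=h_{\max}$, it gives $h_{\max}^{2s}$ for all larger $\sigma$. The largest applicable separation is $r_n(s,\sigma)$.

If $\sigma>0$, blur Constructions I and II at a width $\rho\le\sigma/(2M)$ small enough to retain half the separation. This does not increase $d_H$, and it proves the last assertion. ∎

### A.3 Proof of Theorem 4

Let $\eta=1/(Kn)$ for a fixed integer $K$, and let $a=\lambda\eta^s$. Let $u$ be the $\eta$-periodic function equal to $a\eta\psi(x/\eta)$ on $[0,\eta]$. Take $X$ uniform and $g_\pm(x)=x\pm u(x)$. Both laws lie in $\mathcal P(s,0)$, and
$$\theta_++\theta_-=-\int\log\{1-(u')^2\}\ge a^2\int(\psi')^2 .$$

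Compute the two slope estimates from the same $X_i$. Let $q_i$ be the difference quotient of $u$ over the $i$th spacing, whose length we denote by $R_i$. Then $|q_i|\le a\min(1,\eta/R_i)$, and $R_i$ has density at most $n$. Hence
$$E(\hat\theta_{{\rm sl},+}+\hat\theta_{{\rm sl},-})=-\frac1{n-1}\sum_{i=1}^{n-1}E\log(1-q_i^2)\lesssim a^2n\eta=a^2/K .$$
For a sufficiently large constant $K$, one of the two biases has magnitude at least $\tfrac14a^2\int(\psi')^2\ge c\,n^{-2s}$. ∎
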